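\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Memory Needed to Approach the Information Bottleneck of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass encoding of a jointly stationary Gaussian source under an entropy constraint is studied. The spectral matrix is assumed positive definite, and the covariances summable when weighted by the lag. It is proved that the least memory which an encoder must keep between samples, in order to come within $\varepsilon$ of the information bottleneck (IB) rate, is $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ bits. The leading constant is determined within a factor of eight. If the memory consists of real registers with affine updates, as in predictive quantization, then the least number of registers is $(\beta w/2+o(1))\varepsilon^{-1}\log(1/\varepsilon)$, where $\beta$ is the slope of the IB curve and $w$ is the bandwidth above the water level. The lower bounds allow unlimited computation and decoding delay. The same laws are proved for the Gaussian distortion-rate function.
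\end{abstract}

\section{Introduction}
The information bottleneck (IB) \cite{Tishby} measures how much a compressed version of an observation can reveal about a hidden variable. It is the limit of remote source coding under log-loss, and it describes relays that forward a signal without decoding it. The Gaussian case is among the few with an explicit solution. For vectors \cite{Chechik} and for stationary processes \cite{Meidlinger,DWS}, the solution is a water-filling over the signal-to-noise ratio (SNR) spectrum.

A process arrives one sample at a time, and one would like to compress it in the same way. Dikshtein, Weinberger and Shamai \cite{DWS}, building on \cite{ZKE}, realized the IB rate by linear filters and a prediction loop around a Gaussian noise channel. To turn the loop into a code, they suggest replacing the channel by an interleaver and a high-dimensional vector quantizer. They leave sample-by-sample quantization, and the problem with an entropy constraint, for future study.

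An interleaver and a vector quantizer must store the signal. This raises the question of whether the storage is an artifact of the construction. Causality alone cannot express the question, since a causal encoder may wait until it has seen a whole block. What makes an encoder sequential is that it remembers little. In lossless coding little is needed: an arithmetic coder with words of $O(\log(1/\varepsilon))$ bits comes within $\varepsilon$ of the entropy of a finite-alphabet memoryless source \cite{Rissanen}. This paper shows that the Gaussian IB needs exponentially more, and finds how much.

\subsection{Problem Formulation}
Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. Let $(\{\rv X_t\},\{\rv Y_t\})$ be a real, zero-mean, jointly stationary Gaussian source with $2\times2$ covariance matrices $R_t$, and with $S_{\rv{XY}}\not\equiv0$. Throughout, we assume that
\begin{equation}\label{eq:assume}
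\sum_t |t|\,\|R_t\|<\infty,\qquad
\sum_t R_te^{-j2\pi ft}\succ0\ \text{ for all } f .
\end{equation}
Every ARMA pair with a positive definite spectral matrix qualifies.

A \emph{$(k,b)$-encoder} has an analog state $\bv A_t\in\mathbb R^k$ and a digital state $\rv S_t$ that takes at most $e^b$ values. Starting from a fixed state, it reads $\rv Y_1,\rv Y_2,\dots$ and computes
\begin{align}
(\rv Z_t,\rv S_t)&=\varphi_t(\rv Y_t,\bv A_{t-1},\rv S_{t-1},\rv Z^{t-1}),\label{eq:digital}\\
\bv A_t&=F_t(\rv Z^t)\bv A_{t-1}+g_t(\rv Z^t)\rv Y_t+h_t(\rv Z^t).\label{eq:analog}
\end{align}
The outputs $\rv Z_t$ lie in a countable alphabet, and the maps $\varphi_t,F_t,g_t,h_t$ are arbitrary measurable functions. Only what is carried from one sample to the next is counted. Codebooks, past outputs and computation within a time step are free. Some restriction such as \eqref{eq:analog} is necessary, because an unrestricted real register can hold the whole past.

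The \emph{finite-memory IB rate} is
\begin{equation}\label{eq:def}
\set R_{k,b}(C)=\limsup_{n\to\infty}\ \sup_{H(\rv Z^n)\le nC}\ \frac1n I(\rv X^n;\rv Z^n),
\end{equation}
where the supremum is over $(k,b)$-encoders. The decoder is unrestricted.

The case $k=0$ contains every one-pass digital algorithm, including tree and trellis searches. The case $b=0$ contains the scheme of \cite{DWS} with filters of finite order. There, $k$ counts the cells of the filters that precede the quantizer, of the interleaver, and of the quantizer's input buffer.

\paragraph*{Contributions}
We determine the gap between $\set R_{k,b}(C)$ and the IB rate, within a factor of eight, as $k+b\to\infty$. For digital memory the gap has order $(\log^2b)/b$. For analog memory it has order $(\log k)/k$, and we obtain the exact constant. In particular, no arrangement of prediction, noise shaping and interleaving improves on block transform coding to leading order.

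The main step is a statement about precision. The converse for block codes rests on the sharp boundaries of quantizer cells. It does not apply to a sequential encoder, which can postpone a decision and so let later samples randomize it. We show that such randomization is of little use unless the undecided samples are stored very accurately. To gain substantially in dimension $r$, the encoder needs order $\log r$ nats per coordinate. This is the origin of the second logarithm.

\subsection{Related Work}
Block codes of length $n$ for memoryless sources have redundancy of order $(\log n)/n$, with coefficient $1/2$ under regularity conditions \cite{Pilc,Wyner,ZYW}. The dispersion of Gaussian sources with memory is treated in \cite{Tasci}. These results constrain the block length, and give no lower bound on the memory of a general encoder.

Causal codes \cite{NG}, finite-state transmission systems \cite{GS} and codes with limited lookahead \cite{AW} constrain the decoder as well. Merhav \cite{Merhav} constrains only the encoder, for individual sequences over a finite alphabet. His lower bounds involve the number of states of the lossless stage, and not that of the quantizing stage. In lossless coding, sequential codes are exponentially better than block codes as a function of delay \cite{Shayevitz}. Specific scalar and vector quantizers for the Gaussian IB are analyzed in \cite{Homri,Binucci}.

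Our converse uses the I-MMSE relation \cite{GSV}. It also shows that the logarithm of a Gaussian mixture cannot concentrate, by moving points along a drift. That idea is related to the work of Eldan and Lee \cite{EL}.

\section{Information Bottleneck with Finite Memory}
This section recalls the unconstrained solution and then states the main results.

\subsection{Review: IB for Jointly Gaussian Processes}
Fix $C>0$. The SNR spectrum and the water level $\theta$ are defined by
\begin{equation}
\Gamma=\frac{|S_{\rv{XY}}|^2}{S_{\rv X}S_{\rv Y}-|S_{\rv{XY}}|^2},\quad
C=\frac12\int_{-1/2}^{1/2}\log^+\frac{\Gamma(f)}\theta\,\mathrm df,
\end{equation}
and the IB rate is \cite[Thm.~1]{DWS}
\begin{equation}
\set R^{ib}(C)=\frac12\int_{-1/2}^{1/2}\log^+\frac{1+\Gamma(f)}{1+\theta}\,\mathrm df .
\end{equation}
Its slope and its active bandwidth are
\begin{equation}
\beta=\frac{\theta}{1+\theta},\qquad w=\bigl|\{f:\Gamma(f)>\theta\}\bigr|\in(0,1].
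\end{equation}

For $n$ samples, diagonalize
\begin{equation}\label{eq:snr}
\Sigma_{\rv Y}^{1/2}\Sigma_{\rv Y|\rv X}^{-1}\Sigma_{\rv Y}^{1/2}-I=O\,\Gamma_nO^T,\quad \Gamma_n=\diag(\gamma_i).
\end{equation}
Then $\bv U=O^T\Sigma_{\rv Y}^{-1/2}\rv Y^n$ is standard Gaussian. After an invertible linear map, $\rv X^n$ becomes the member $u=1$ of the family
\begin{equation}
\bv X_u=(u\Gamma_n)^{1/2}\bv U+\bv N,\qquad 0\le u\le1,
\end{equation}
where $\bv N$ is standard Gaussian and independent of $\bv U$. We need Szeg\H{o}'s theorem with a bounded remainder.

\begin{lemma}\label{lem:szego}
The eigenvalues of $\Sigma_{\rv X}$ and $\Sigma_{\rv Y}$ lie in a compact subset of $(0,\infty)$, and the $\gamma_i$ are bounded, uniformly in $n$. There is a constant $c$ such that, for all $n$ and all Lipschitz $\psi$,
\begin{equation}
\Bigl|\sum_i\psi(\gamma_i)-n\int\psi(\Gamma(f))\,\mathrm df\Bigr|\le c\operatorname{Lip}(\psi).
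\end{equation}
The same holds for the eigenvalues of $\Sigma_{\rv X}$ and $\Sigma_{\rv Y}$, with $S_{\rv X}$ and $S_{\rv Y}$ in place of $\Gamma$.
\end{lemma}

In particular, the function $\ell(\gamma)=\frac12\log^+\frac{1+\gamma}{1+\theta}-\frac\beta2\log^+\frac\gamma\theta$ satisfies
\begin{equation}\label{eq:lagr}
\sum_i\ell(\gamma_i)=n\bigl(\set R^{ib}(C)-\beta C\bigr)+O(1).
\end{equation}

\subsection{The Cost of Finite Memory}
Put
\begin{equation}
\nu=\frac{2b}{\log(k+b)},\qquad m=k+\nu .
\end{equation}
Thus $\nu$ is the number of words of $\frac12\log(k+b)$ nats that fit in the digital state.

\begin{theorem}\label{thm:main}
Fix a source satisfying \eqref{eq:assume} and $C>0$. As $k+b\to\infty$, the gap $\varepsilon_{k,b}=\set R^{ib}(C)-\set R_{k,b}(C)$ satisfies
\begin{align}
\varepsilon_{k,b}&\ge(1-o(1))\,\frac{\beta w}{2}\,\frac{\log m}{(\sqrt{k+2\nu}+\sqrt{2\nu})^2},\label{eq:lower}\\
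\varepsilon_{k,b}&\le(1+o(1))\,\frac{\beta w}{2}\,\frac{\log m}{k+\nu}.\label{eq:upper}
\end{align}
In particular, for digital encoders,
\begin{equation}\label{eq:dig}
\Bigl(\frac{\beta w}{32}-o(1)\Bigr)\frac{\log^2b}{b}\le\varepsilon_{0,b}\le\Bigl(\frac{\beta w}{4}+o(1)\Bigr)\frac{\log^2b}{b},
\end{equation}
and whenever $b=o(k\log k)$,
\begin{equation}\label{eq:ana}
\varepsilon_{k,b}=\Bigl(\frac{\beta w}2+o(1)\Bigr)\frac{\log k}{k}.
\end{equation}
\end{theorem}

The gap is nonincreasing in $k$ and $b$. Inverting \eqref{eq:dig} and \eqref{eq:ana} therefore gives the memory requirements stated in the abstract. Equation \eqref{eq:ana} also shows that $o(k\log k)$ nats of arbitrary digital memory add nothing, to leading order, to $k$ affine registers.

\begin{remark}\label{rem:random}
The bound \eqref{eq:lower} also holds if the encoder uses a random seed $\Omega$, independent of the source, and both quantities in \eqref{eq:def} are conditioned on $\Omega$. This covers shared dither. It covers private randomness too, since revealing the seed cannot raise the entropy or lower the mutual information.
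\end{remark}

\begin{remark}
Consider $k$ registers in $[-1,1]$ with arbitrary nonlinear updates, such as the units of a recurrent network. Suppose that each stored value is perturbed by independent uniform noise of width $k^{-a}$, for a fixed $a>0$. Subtractively dithered rounding \cite{Zamir} simulates this exactly with $b=(a+o(1))k\log k$. Hence the gap is at least $(1-o(1))\beta w\log k/(32ak)$.
\end{remark}

The same laws hold for squared error, the setting of \cite{ZKE}. Let $\set D(C)$ be the distortion-rate function of $\{\rv Y_t\}$, and put
\begin{equation*}
\set D_{k,b}(C)=\liminf_{n\to\infty}\inf_{H(\rv Z^n)\le nC}\frac1n\E\bigl|\rv Y^n-\E[\rv Y^n|\rv Z^n]\bigr|^2 .
\end{equation*}

\begin{theorem}\label{thm:mse}
Let $\{\rv Y_t\}$ be a stationary Gaussian process whose scalar covariances satisfy \eqref{eq:assume}, and let $C>0$. Define $\theta$ and $w$ with $S_{\rv Y}$ in place of $\Gamma$. Then \eqref{eq:lower}--\eqref{eq:ana} hold for $\varepsilon_{k,b}=\set D_{k,b}(C)-\set D(C)$, with $\beta$ replaced by $2\theta$.
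\end{theorem}

\section{A Precision Barrier for Test Channels}
The converse rests on three lemmas. The first says that a good IB encoder must leave a nearly Gaussian posterior. Let $\Phi=\diag(\phi_i)$ with $\phi_i=\max\{\gamma_i/\theta-1,0\}$. Given $\bv X_u$, the optimal test channel leaves $\bv U$ Gaussian with covariance
\begin{equation}
K_u=(I+u\Gamma_n+\Phi)^{-1}.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\rv Z$ be a discrete function of $\rv Y^n$ with finite entropy, and put
\begin{equation*}
\delta(u)=\E\,\KL\bigl(P_{\bv U|\bv X_u,\rv Z}\,\big\|\,\set N(\E[\bv U|\bv X_u,\rv Z],K_u)\bigr).
\end{equation*}
Then
\begin{equation}\label{eq:stab}
\beta\int_0^1\delta(u)\,\mathrm du\le\sum_i\ell(\gamma_i)+\beta H(\rv Z)-I(\rv X^n;\rv Z).
\end{equation}
\end{lemma}

The second lemma is the central one. It limits how Gaussian the posterior can be when a channel sees its input only through a deterministic summary $\rv T$. The channel from $\rv T$ to $\rv Z$ is arbitrary.

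\begin{lemma}\label{lem:barrier}
For every $D\in(0,1)$ there is a constant $c_D$ with the following property. Let $r\ge3$ and $\bv V\sim\set N(0,I_r)$. Let $\rv T$ be a Borel function of $\bv V$, and let $\rv Z$ be discrete with $\bv V\to\rv T\to\rv Z$. Let $\bv V'$ be a conditionally independent copy of $\bv V$ given $\rv T$. Then, for every map $\mu$,
\begin{multline}\label{eq:barrier}
\E\,\KL\bigl(P_{\bv V|\rv Z}\,\big\|\,\set N(\mu(\rv Z),DI_r)\bigr)\\
\ge\E\log\frac{\min\{|\bv V-\bv V'|^2,r\}}{\sqrt r}-4\log\log r-c_D .
\end{multline}
\end{lemma}

The third lemma shows that a summary of the kind kept by a $(k,b)$-encoder has large cells.

\begin{lemma}\label{lem:cell}
In Lemma~\ref{lem:barrier}, suppose that $\rv T=(\rv J,A_{\rv J}\bv V)$, where $\rv J$ is a discrete function of $\bv V$ and each $A_j$ is a $k\times r$ matrix. If $q=r-k\ge1$, then
\begin{equation*}
\E\log\min\{|\bv V-\bv V'|^2,r\}\ge\log q-\frac{2H(\rv J)}q-3 .
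\end{equation*}
\end{lemma}

For $k=0$, the last two lemmas give a divergence of about $\frac12\log r-2H(\rv J)/r$ or more. In the converse, $\rv J$ consists of the outputs produced during an interval with $r$ active dimensions, together with the state at its end. Every such interval then costs about $\frac12\log r-2b/r$. The cost per dimension is largest near $r=8b/\log b$, which gives the constant in \eqref{eq:dig}.

\section{Remote Source Coding in Time Domain via Running Sums}
The upper bound uses blocks of $d$ samples, but the encoder never stores a block. It accumulates the roughly $wd$ active coordinates of $\bv U$ as running sums, and quantizes them jointly at the end of the block.

For the sums that are held digitally, an error of order $d^{-1/2}$ turns out to suffice. Rounding them after every sample would let $d$ errors build up, and would double the word length. The encoder therefore collects samples in a short buffer, and updates the sums only about $\log d$ times per block.

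\begin{lemma}\label{lem:block}
For every large $d$ there is $r\le wd+O(\sqrt d)$ with the following property. For every $k$ there is an encoder for $d$ samples, with seed $\Omega$ and output $\rv Z$, such that
\begin{align}
H(\rv Z|\Omega)&\le dC-1,\\
I(\rv X^d;\rv Z|\Omega)&\ge d\,\set R^{ib}(C)-\tfrac\beta2\log d-O(1).
\end{align}
It uses $\min\{k,r\}$ analog registers. It uses no digital memory if $r\le k$, and otherwise
\begin{equation}
\Bigl(r-k+\Bigl\lceil\frac d{\log d}\Bigr\rceil\Bigr)\Bigl(\frac12+o(1)\Bigr)\log d
\end{equation}
nats. The error terms are uniform in $k$.
\end{lemma}

\section{Concluding Remarks}
For Gaussian sources satisfying \eqref{eq:assume}, we have found the order of the memory needed to approach the IB rate, or the distortion-rate function, in one pass. For affine registers the leading constant has been found as well. The source enters these constants only through the slope of the curve and the active bandwidth.

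The constant for digital memory remains open between $\beta w/32$ and $\beta w/4$. We expect the upper value to be the true one. This would follow if, for $k=0$, the divergence in Lemma~\ref{lem:barrier} stayed above $(\frac12-o(1))\log r$ until $H(\rv J)$ reaches $(\frac12-o(1))r\log r$. Non-Gaussian sources with densities are another natural direction.

\appendix
Below, $c$ denotes a positive constant that may change from line to line. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\KL(P\|Q)\ge\E_P\psi-\log\E_Qe^{\psi}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:szego}}
We compare with circulant matrices, as in \cite{Gray}. The covariance of $(\rv X^n,\rv Y^n)$ has blocks $R_{s-t}$, and its circulant version has blocks $\sum_jR_{s-t+jn}$. The eigenvalues of both lie between the extreme eigenvalues of the spectral matrix. This gives the first assertion.

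The term $R_t$ occurs $\min\{|t|,n\}$ times in the difference of the two matrices. By \eqref{eq:assume}, the difference has trace norm $O(1)$. Products of bounded matrices are Lipschitz in trace norm, and so are inverses and square roots of uniformly positive matrices \cite[Ch.~X]{Bhatia}. Hence \eqref{eq:snr} is within $O(1)$, in trace norm, of a Hermitian matrix with eigenvalues $\Gamma(j/n)$, $0\le j<n$.

By Lidskii's theorem \cite[Ch.~III]{Bhatia}, the two ordered lists of eigenvalues are at $\ell_1$ distance $O(1)$. Since $\Gamma$ is Lipschitz, replacing the Riemann sum by the integral costs a further $O(\operatorname{Lip}(\psi))$. The argument for $\Sigma_{\rv X}$ and $\Sigma_{\rv Y}$ is the same. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:stab}}
Let $v_i=1/(1+u\gamma_i)$ and $D_i=1/(1+u\gamma_i+\phi_i)$. Let $e_i$ be the minimum mean squared error of $\rv U_i$ given $(\bv X_u,\rv Z)$. Define
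\begin{align*}
F(u)&=I(\bv U;\rv Z|\bv X_u)=H(\rv Z)-I(\bv X_u;\rv Z),\\
F_*(u)&=\tfrac12\textstyle\sum_i\log(v_i/D_i).
\end{align*}
We have $I(\bv X_u;\rv Z)=I(\bv X_u;\bv U)-I(\bv X_u;\bv U|\rv Z)$. By the I-MMSE relation \cite{GSV}, the two terms have derivatives $\frac12\sum_i\gamma_iv_i$ and $\frac12\sum_i\gamma_ie_i$. Also $F_*'=\frac12\sum_i\gamma_i(D_i-v_i)$. Therefore
\begin{equation}
(F-F_*)'=\tfrac12\textstyle\sum_i\gamma_i(e_i-D_i).
\end{equation}
Expanding the divergence gives
\begin{equation}
\delta(u)=F-F_*+\tfrac12\textstyle\sum_i(e_i-D_i)/D_i .
\end{equation}
If $\gamma_i>\theta$, then $1/D_i=\gamma_i(u+1/\theta)$. Otherwise $1/D_i\ge\gamma_i(u+1/\theta)$ and $e_i\le v_i=D_i$. Hence
\begin{equation}\label{eq:point}
\delta(u)\le F-F_*+\frac{u+1/\theta}2\sum_i\gamma_i(e_i-D_i).
\end{equation}
The right side is the derivative of $(u+1/\theta)(F-F_*)$. Integrate over $[0,1]$, and use $1+1/\theta=1/\beta$ together with
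\begin{gather*}
F(0)=H(\rv Z),\qquad F(1)=H(\rv Z)-I(\rv X^n;\rv Z),\\
(1-\beta)F_*(0)-F_*(1)=\textstyle\sum_i\ell(\gamma_i).
\end{gather*}
This yields \eqref{eq:stab}. \hfill$\blacksquare$

\subsection{Proof of the Precision Barrier from Lemma~\ref{lem:barrier}}
Constants in this proof depend only on $D$. Denote the left side of \eqref{eq:barrier} by $\delta$. We may assume that $r$ is large and that $\delta\le\log r$. Put
\begin{equation*}
\kappa=\frac1D-1,\quad \tau=\log^2r,\quad M=\sqrt r\log r,\quad o_z=\frac{\mu(z)}{1-D}.
\end{equation*}
Let $Q_z=\set N(\mu(z),DI_r)$, and let $e^{i_z}$ be its density relative to $\set N(0,I_r)$. Then $i_z(v)+\frac\kappa2|v-o_z|^2$ does not depend on $v$, so
\begin{equation}\label{eq:shift}
i_z(v+x)=i_z(v)+\kappa\langle o_z-v,x\rangle-\tfrac\kappa2|x|^2 .
\end{equation}
Let $P$ be the law of $(\bv V,\rv Z)$, and let $Q(\mathrm dv,z)=P(z)Q_z(\mathrm dv)$. Define
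\begin{equation*}
\Lambda(v)=\sum_zP(z)e^{i_z(v)},\qquad
\xi(v,z)=\log\frac{P(z|\rv T(v))}{P(z)e^{i_z(v)}} .
\end{equation*}
Then $\E\Lambda(\bv V)=1$, $\xi=\log(\mathrm dP/\mathrm dQ)$, and $\delta=\KL(P\|Q)$. We construct events that are likely under $P$ and unlikely under $Q$.

\emph{Step 1: Typical values.}
Take $\bv V,\bv V',\rv Z$ conditionally independent given $\rv T$, so that $(\bv V',\rv Z)$ also has law $P$. The negative part of $\xi$ has $P$-mean at most $1/e$. Hence $\E_P|\xi|\le\delta+1$.

Applying \eqref{eq:dv} to $|v-\mu(z)|^2/(4D)$ gives $\E|\bv V-\mu(\rv Z)|^2\le cr$, and therefore $\E|\bv V-o_{\rv Z}|^2\le cr$. By Markov's inequality, with probability at least $1-c/\log r$,
\begin{equation}\label{eq:typ}
\begin{gathered}
|\xi(\bv V,\rv Z)|\le\tau,\quad|\xi(\bv V',\rv Z)|\le\tau,\quad\Lambda(\bv V)\le e^\tau,\\
|\bv V-\mu(\rv Z)|\le M,\quad|\bv V-o_{\rv Z}|\le M .
\end{gathered}
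\end{equation}

\emph{Step 2: The centers lie in a half-space.}
Fix $v,v'$ with the same summary $t$. Put $\rho=|v-v'|$, and assume that $\kappa\rho^2\ge8\tau$. Write $x_z=o_z-v$ and
\begin{equation*}
\set A=\{z:|\xi(v,z)|\le\tau,\ |\xi(v',z)|\le\tau,\ |x_z|\le M\}.
\end{equation*}
The numerator in $\xi$ is the same at $v$ and $v'$. Thus $|i_z(v')-i_z(v)|\le2\tau$ for $z\in\set A$, and \eqref{eq:shift} gives
\begin{equation*}
\langle x_z,v'-v\rangle\ge\rho^2/2-2\tau/\kappa\ge\rho^2/4 .
\end{equation*}
Consequently, every average of the vectors $x_z$, $z\in\set A$, has norm at least $\rho/4$.

\emph{Step 3: The mixture grows toward most centers.}
For $z\in\set A$ and $s\ge0$, let
\begin{equation*}
\psi_z(s)=\sum_{z'\in\set A}P(z'|t)\,e^{\kappa s\langle x_z,x_{z'}\rangle}.
\end{equation*}
Put $s_0=64\tau/(\kappa\rho^2)$ and $\set B=\{z\in\set A:\psi_z(s_0)<e^{3\tau}\}$. Suppose that $P(\set B|t)>0$, and let $\bar x$ be the mean of $x_z$ under $P(\cdot|t)$ conditioned on $\set B$. Averaging $\psi_z(s_0)$ under the same law, and using Jensen's inequality and Step~2, we obtain
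\begin{equation*}
e^{3\tau}\ge P(\set B|t)\,e^{\kappa s_0|\bar x|^2}\ge P(\set B|t)\,e^{4\tau}.
\end{equation*}
Hence $P(\set B|t)\le e^{-\tau}$.

Let $z\in\set A\setminus\set B$ and $s_0\le s\le1/M$. Jensen's inequality gives $\psi_z(s)\ge\psi_z(s_0)^{s/s_0}\ge e^{3\tau}$. For $z'\in\set A$ we have $P(z')e^{i_{z'}(v)}\ge e^{-\tau}P(z'|t)$. So, by \eqref{eq:shift},
\begin{equation*}
\Lambda(v+sx_z)\ge e^{-\tau-\kappa/2}\psi_z(s)>e^\tau .
\end{equation*}

For $\sigma>0$, let $\set E_\sigma$ be the set of pairs $(v,z)$ such that $|v-\mu(z)|\le M$, $|v-o_z|\le M$, $\Lambda(v)\le e^\tau$, and
\begin{equation*}
\Lambda\bigl(v+s(o_z-v)\bigr)>e^\tau\quad\text{for all }s\in[\sigma,1/M].
\end{equation*}
Given $(\bv V,\bv V')$, the law of $\rv Z$ is $P(\cdot|\rv T)$. Together with \eqref{eq:typ}, this proves the following, with $\rho=|\bv V-\bv V'|$. On an event $\set G$ of probability at least $1-c/\log r$,
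\begin{equation}\label{eq:likely}
\kappa\rho^2\ge8\tau,\ \ \sigma\ge\frac{64\tau}{\kappa\rho^2}
\quad\Longrightarrow\quad(\bv V,\rv Z)\in\set E_\sigma .
\end{equation}

\emph{Step 4: $Q(\set E_\sigma)\le c\sigma M$.}
Fix $z$, and let $\set E=\{v:(v,z)\in\set E_\sigma\}$. Consider the dilations $L_av=o_z+e^a(v-o_z)$. For $a\in[2\sigma,1/M]$ we have $1-e^{-a}\in[\sigma,1/M]$, so $L_{-a}\set E$ is disjoint from $\set E$. Therefore the sets
\begin{equation*}
L_{2j\sigma}\set E,\qquad|j|\le j_0=\lfloor1/(4\sigma M)\rfloor,
\end{equation*}
are pairwise disjoint. For $v\in\set E$ and $|a|\le1/(2M)$, writing $\mu=\mu(z)$,
\begin{align*}
&|L_av-\mu|^2+|L_{-a}v-\mu|^2-2|v-\mu|^2\\
&\quad=4(\cosh a-1)\langle v-\mu,v-o_z\rangle\\
&\qquad+\bigl((e^a-1)^2+(e^{-a}-1)^2\bigr)|v-o_z|^2\le2 .
\end{align*}
The Jacobians of $L_a$ and $L_{-a}$ have product one. A change of variables and the arithmetic--geometric mean inequality give
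\begin{equation*}
Q_z(L_a\set E)+Q_z(L_{-a}\set E)\ge2e^{-1/(2D)}Q_z(\set E).
\end{equation*}
Summing over the disjoint sets yields $1\ge(2j_0+1)e^{-1/(2D)}Q_z(\set E)$. Since $2j_0+1\ge1/(4\sigma M)$, the claim follows.

\emph{Step 5: Conclusion.}
For the integers $j$ with $\sqrt r\le2^j\le r$, put $\sigma_j=64\tau/(\kappa2^j)$, and define
\begin{equation*}
\chi=1+\sum_j\frac{2^j}{\sqrt r}\,\mathbf 1_{\set E_{\sigma_j}} .
\end{equation*}
By Step~4, $\E_Q\chi\le c\log^4r$. Let $\zeta=\min\{\rho^2,r\}/(2\sqrt r)$. On $\set G$ we have $\chi\ge\zeta$. Indeed, this is trivial if $\zeta\le1$, and otherwise \eqref{eq:likely} applies to the largest $j$ with $2^j\le\min\{\rho^2,r\}$. Off $\set G$ we have $\chi\ge1\ge\zeta/\sqrt r$. Hence $\E_P\log\chi\ge\E\log\zeta-c$. Applying \eqref{eq:dv} to $\log\chi$ proves \eqref{eq:barrier}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cell}}
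Given $A_j\bv V=a$, the vector $\bv V$ is standard Gaussian on an affine subspace of dimension at least $q$. This law gives mass at most $(ex)^{q/2}$ to any ball of radius $\sqrt{qx}$. To see this, project onto $q$ dimensions, where the density is at most $(2\pi)^{-q/2}$ and the ball has volume at most $(2\pi ex)^{q/2}$.

Put $p_j(a)=\Pr(\rv J=j\,|\,A_j\bv V=a)$ and $p=p_{\rv J}(A_{\rv J}\bv V)$. Given $\rv T=(j,a)$, the vector $\bv V'$ has the above law conditioned on an event of probability $p_j(a)$. Hence
\begin{equation*}
\Pr\bigl(|\bv V-\bv V'|^2\le qx\,\big|\,\bv V\bigr)\le(ex)^{q/2}/p .
\end{equation*}
Integrating this bound gives
\begin{equation*}
\E\log^+\frac q{|\bv V-\bv V'|^2}\le1+\frac2q\Bigl(\E\log\frac1p+1\Bigr).
\end{equation*}
Finally,
\begin{equation*}
\E\log\frac1p=\sum_j\E\Bigl[p_j(A_j\bv V)\log\frac1{p_j(A_j\bv V)}\Bigr]\le H(\rv J),
\end{equation*}
by concavity of $x\log(1/x)$. \hfill$\blacksquare$

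\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:conv}
Fix a small $\eta>0$ and an integer $r\ge\max\{k+1,3\}$, and put $q=r-k$. Constants may depend on the source, $C$ and $\eta$, but not on $n,r,k,b$ or the encoder. Take a $(k,b)$-encoder with output $\rv Z=\rv Z^n$ of finite entropy. Let $\Delta$ be the right side of \eqref{eq:stab}, and choose $u$ with $\delta(u)\le\Delta/\beta$.

We use the following consequence of the chain rule. Suppose that a linear function of the unknown vector is revealed, possibly in independent Gaussian noise. Condition both the true law and its Gaussian reference on this observation. Then the expected divergence does not increase. The new reference is Gaussian, and its covariance is not random.

\emph{Step 1: Making the samples independent.}
Given $\bv X_u$, the precision matrix $P_0$ of $\rv Y^n$ satisfies $P_0\preceq pI$ for a constant $p$, by Lemma~\ref{lem:szego}. In the coordinates of $\rv Y^n$, the reference in $\delta(u)$ has precision $P_0+\Psi$, where
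\begin{equation*}
\Psi=\Sigma_{\rv Y}^{-1/2}O\,\Phi\,O^T\Sigma_{\rv Y}^{-1/2}.
\end{equation*}
Reveal $(pI-P_0)^{1/2}\rv Y^n$ in standard Gaussian noise. Let $\rv G$ consist of this observation and $\bv X_u$. Then $\bv W=\sqrt p\,(\rv Y^n-\E[\rv Y^n|\rv G])$ is standard Gaussian given $\rv G$, and for some map $\mu$,
\begin{equation}\label{eq:white}
\Delta/\beta\ge\E\,\KL\bigl(P_{\bv W|\rv G,\rv Z}\,\big\|\,\set N(\mu(\rv G,\rv Z),K)\bigr),
\end{equation}
where $K=(I+\Psi/p)^{-1}$. Given $\rv G$, the variables $\rv W_t$ and $\rv Y_t$ determine each other, so the order of time is preserved.

Let $w_\eta=|\{\Gamma\ge\theta+2\eta\}|$. By Lemma~\ref{lem:szego}, at least $nw_\eta-O(1)$ of the $\gamma_i$ exceed $\theta+\eta$. At least as many eigenvalues of $\Psi$ exceed a positive constant. Hence
\begin{equation}
K\preceq I-c_0\Pi
\end{equation}
for a constant $c_0\in(0,1)$ and an orthogonal projection $\Pi$ of rank at least $nw_\eta-O(1)$.

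\emph{Step 2: Cutting time into intervals.}
Put $r'=r/(1-\eta)$. Cut $\{1,\dots,n\}$ into consecutive intervals, closing an interval $B$ as soon as $\sum_{t\in B}\Pi_{tt}\ge r'$. Each such sum is below $r'+1$. Call a closed interval \emph{short} if $|B|\le r'/\eta$. The number $N$ of short intervals satisfies
\begin{equation}\label{eq:count}
N\ge\frac{nw_\eta}{r'+1}-\frac{n\eta}{r'}-O(1).
\end{equation}
For short $B$, the eigenvalues of the principal submatrix $\Pi_{BB}$ lie in $[0,1]$ and sum to at least $r'$. So at least $r'-\eta^2|B|\ge r$ of them exceed $\eta^2$.

Let $\bv W_{<B}$ denote the coordinates before $B$. By the chain rule, the right side of \eqref{eq:white} is at least the sum, over short $B$, of
\begin{equation*}
\delta_B=\E\,\KL\bigl(P_{\bv W_B|\rv G,\bv W_{<B},\rv Z}\,\big\|\,\set N(\mu_B,K_B)\bigr).
\end{equation*}
Here $\mu_B$ is a function of $(\rv G,\bv W_{<B},\rv Z)$, and $K_B\preceq K_{BB}$ is a conditional covariance of the reference. At least $r$ eigenvalues of $K_B$ are at most $D=1-c_0\eta^2$.

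\emph{Step 3: One interval.}
Work in an eigenbasis of $K_B$. Keep $r$ coordinates with eigenvalues $\lambda_j\le D$, and reveal the other coordinates of $\bv W_B$ exactly. Put
\begin{equation*}
a_j=\frac{1/\lambda_j-1}{1/D-1}\ge1,
\end{equation*}
and reveal the $j$th kept coordinate in Gaussian noise at SNR $a_j-1$. Its precision without $\rv Z$ becomes $a_j$. Its reference precision becomes $1/\lambda_j+a_j-1=a_j/D$.

Now fix $\rv G$, $\bv W_{<B}$ and the new observations. After centering and scaling, the kept coordinates form a vector $\bv V\sim\set N(0,I_r)$, whose reference covariance is $DI_r$. The samples in $B$ are an affine function of $\bv V$. The encoder's states and outputs before $B$ are fixed.

Let $\rv J$ consist of the outputs $\rv Z_B$ and the digital state at the end of $B$. It is a function of $\bv V$. By \eqref{eq:analog}, the analog state at the end of $B$ is $A_{\rv J}\bv V$ plus a function of $\rv J$, for some $k\times r$ matrices $A_j$. Thus the entire output $\rv Z$ is a function of $\rv T=(\rv J,A_{\rv J}\bv V)$ and the later samples. These samples are independent of $\bv V$, so $\bv V\to\rv T\to\rv Z$.

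Apply Lemmas~\ref{lem:barrier} and~\ref{lem:cell}, and average over the fixed variables. They determine $\rv Z_{<B}$, so the average entropy of $\rv J$ is at most $b+H(\rv Z_B|\rv Z_{<B})$. Summing over the short intervals gives
\begin{equation}\label{eq:affine}
\frac\Delta\beta\ge N\Bigl(\log\frac q{\sqrt r}-\frac{2b}q-4\log\log r-c\Bigr)-\frac{2H(\rv Z)}q .
\end{equation}

\emph{Step 4: Choice of $r$.}
Put $x=\sqrt{2\nu}$ and $y=\sqrt{k+2\nu}$, and choose $q=\lceil x(x+y)+\eta m\rceil$. Both $q$ and $r=q+k$ have order $m$. Moreover, for large $m$,
\begin{equation*}
r\le(1+2\eta)\,y(x+y),\qquad1-\frac{2\nu}q\ge\frac y{x+y}\ge\frac12 .
\end{equation*}
Since $2b=(1+o(1))\nu\log m$, the bracket in \eqref{eq:affine} is at least
\begin{equation*}
(1-o(1))\,\frac y{x+y}\cdot\frac{\log m}2>0 .
\end{equation*}
We may therefore replace $N$ by its lower bound \eqref{eq:count}. The resulting inequality is affine in $H(\rv Z)$ and $I(\rv X^n;\rv Z)$, with coefficients that do not depend on the encoder. It can thus be averaged over a seed, as Remark~\ref{rem:random} requires.

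If $H(\rv Z)\le nC$, then \eqref{eq:lagr} gives $\Delta\le n\set R^{ib}(C)-I(\rv X^n;\rv Z)+O(1)$, and the last term of \eqref{eq:affine} is $O(n/m)$. Letting $n\to\infty$, we obtain
\begin{equation*}
\varepsilon_{k,b}\ge(1-o(1))\,\frac{(1-\eta)(w_\eta-\eta)}{1+2\eta}\cdot\frac{\beta\log m}{2(x+y)^2}.
\end{equation*}
As $\eta\downarrow0$ we have $w_\eta\to w$, and \eqref{eq:lower} follows. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}
Use \eqref{eq:snr} with $n=d$. Keep the $r$ indices with $\gamma_i>\theta+d^{-1/2}$. In this proof, $\bv U$ and all sums are restricted to these indices. Put $D_i=\theta/\gamma_i$.

Lemma~\ref{lem:szego}, applied to a ramp of slope $\sqrt d$, gives $r\le wd+O(\sqrt d)$. The same lemma, with $\ell(\gamma)=O((\gamma-\theta)^2)$, gives
\begin{equation}\label{eq:kept}
\begin{gathered}
\textstyle\sum_i\ell(\gamma_i)=d\bigl(\set R^{ib}(C)-\beta C\bigr)+O(1),\\
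\textstyle\frac12\sum_i\log\frac1{D_i}=dC+O(\sqrt d),\quad\sum_i(1-D_i)^2\ge cd .
\end{gathered}
\end{equation}

\emph{Step 1: Running sums.}
We have $\bv U=B\rv Y^d$ for a matrix $B$ with $\|B\|\le c$. Accumulate $\min\{k,r\}$ coordinates exactly in the analog registers. For the others, store the incoming samples in a buffer of length $\lceil d/\log d\rceil$. When the buffer is full, or the block ends, add its contribution to the sums and empty it.

Each digitally stored number is rounded with step $h=1/(\sqrt d\log d)$ and a fresh subtractive dither, taken from the seed. The rounding errors are then uniform on $[-h/2,h/2]$, and independent of each other and of the source \cite{Zamir}. Each sum is rounded at most $\lceil\log d\rceil$ times. So the result is $\tilde{\bv U}=\bv U+\bv E$, where $\bv E$ is centered, independent of the source, and satisfies
\begin{equation*}
\E e^{\langle a,\bv E\rangle}\le e^{\sigma^2|a|^2/2}\ \text{ for all }a,\qquad\sigma^2=c/d .
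\end{equation*}
By \eqref{eq:dv} with linear $\psi$, and the capacity bound for Gaussian noise,
\begin{equation}\label{eq:hidden}
\E\bigl|\E[\bv E|\tilde{\bv U}]\bigr|^2\le2\sigma^2I(\bv E;\tilde{\bv U})\le r\sigma^4\le c/d .
\end{equation}
Until Step~4, we let the stored numbers have unlimited range.

\emph{Step 2: Quantization.}
Let $\pi=\set N(0,\diag(1-D_i))$ and
\begin{equation*}
\jmath(z,u)=\frac12\sum_i\Bigl(\log\frac1{D_i}+u_i^2-\frac{(u_i-z_i)^2}{D_i}\Bigr).
\end{equation*}
The measure $\pi_u(\mathrm dz)=e^{\jmath(z,u)}\pi(\mathrm dz)$ is the product of the laws $\set N((1-D_i)u_i,D_i(1-D_i))$. Under $\pi_u$, the variable $\jmath$ has mean
\begin{equation*}
\bar\jmath(u)=\frac12\sum_i\Bigl(\log\frac1{D_i}+(1-D_i)(u_i^2-1)\Bigr).
\end{equation*}
With independent standard Gaussian $\rv N_i$, the difference $\jmath-\bar\jmath(u)$ is distributed as
\begin{equation*}
\sum_i\Bigl(\sqrt{D_i(1-D_i)}\,u_i\rv N_i-\frac{1-D_i}2(\rv N_i^2-1)\Bigr).
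\end{equation*}
Suppose that $\sum_i|u_i|^3\le10d$. By \eqref{eq:kept}, this sum has variance of order $d$, and its third absolute moments add up to $O(d)$. By the Berry--Esseen theorem \cite[Ch.~XVI]{Feller}, its distribution function is within $O(d^{-1/2})$ of the matching Gaussian one. Hence, for every constant $c_1$, there is a constant $a$ such that $\pi_u(x\le\jmath\le x+a)\ge d^{-1/2}$ whenever $|x-\bar\jmath(u)|\le c_1\sqrt d$ and $d$ is large. For such $x$,
\begin{equation}\label{eq:cover}
\pi\{z:\jmath(z,u)\ge x\}\ge p(x)=e^{-x-a}/\sqrt d .
\end{equation}

The encoder obtains a threshold $\rv L$ by rounding
\begin{equation*}
\bar\jmath(\tilde{\bv U})-\E\bar\jmath(\tilde{\bv U})+dC-\tfrac12\log d-c_2
\end{equation*}
with step $\sqrt d$ and a subtractive dither. Then
\begin{equation}\label{eq:thr}
\E\rv L=dC-\tfrac12\log d-c_2 .
\end{equation}
By \eqref{eq:kept}, $|\rv L-\bar\jmath(\tilde{\bv U})|\le c_1\sqrt d$ for large $d$, where $c_1$ does not depend on the constant $c_2$. Since $\bar\jmath(\tilde{\bv U})$ has variance $O(d)$, the integer that specifies $\rv L$ has bounded variance, and hence bounded entropy.

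Declare a failure if $\sum_i|\tilde{\rv U}_i|^3>10d$ or $\rv L\le0$. Markov's inequality with high moments shows that this has probability $O(d^{-10})$. On failure, output a special symbol and put $\hat{\bv U}=0$. Otherwise, scan an i.i.d.\ $\pi$-codebook, also taken from the seed. Let $\hat{\bv U}$ be the first codeword with $\jmath(\hat{\bv U},\tilde{\bv U})\ge\rv L$. Output its index and the integer that specifies $\rv L$.

Given $(\tilde{\bv U},\rv L)$, the index has mean at most $1/p(\rv L)$, by \eqref{eq:cover}. Its cross-entropy relative to the geometric law with parameter $p(\rv L)\le1/2$ is thus at most $\log(1/p(\rv L))+2$. Therefore
\begin{equation*}
H(\rv Z|\Omega)\le\E\rv L+\tfrac12\log d+O(1)\le dC-2,
\end{equation*}
once $c_2$ is large enough.

\emph{Step 3: Effect of rounding.}
Failures contribute $o(1)$ to the mean of $\jmath(\hat{\bv U},\tilde{\bv U})-\rv L$, by the Cauchy--Schwarz inequality. Thus $\E\jmath(\hat{\bv U},\tilde{\bv U})\ge\E\rv L-o(1)$. In the absence of failure we have $\jmath>0$, and so $|\hat{\bv U}|^2\le c(d+|\tilde{\bv U}|^2)$ in all cases. Next,
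\begin{multline*}
\jmath(\hat{\bv U},\bv U)-\jmath(\hat{\bv U},\tilde{\bv U})\\
=\sum_i\frac{1-D_i}{2D_i}(\tilde{\rv U}_i^2-\rv U_i^2)-\sum_i\frac{\hat{\rv U}_i\rv E_i}{D_i}.
\end{multline*}
The first sum has nonnegative mean. Since $\bv E\to\tilde{\bv U}\to\hat{\bv U}$, the mean of the second is $O(1)$, by \eqref{eq:hidden} and the Cauchy--Schwarz inequality. With \eqref{eq:thr}, this gives
\begin{equation}\label{eq:score}
\E\jmath(\hat{\bv U},\bv U)\ge dC-\tfrac12\log d-O(1).
\end{equation}

\emph{Step 4: Finite range.}
The samples and the partial sums are Gaussian with bounded variances. So all digitally stored numbers lie in $[-\log d,\log d]$, except with probability $O(d^{-10})$. In the exceptional case, the encoder sets a flag and declares a failure. This raises the entropy by at most that of the flag, which is $o(1)$. It changes the left side of \eqref{eq:score} by $o(1)$, since the second moment of $\jmath$ is $O(d^2)$. Each stored number now takes $\frac12\log d+O(\log\log d)$ nats, as claimed.

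\emph{Step 5: Relevant information.}
Bound the conditional entropy of $\sqrt{\gamma_i}\,\rv U_i+\rv N_i$, given $(\rv Z,\Omega)$, by its cross-entropy relative to $\set N(\sqrt{\gamma_i}\,\hat{\rv U}_i,1+\theta)$. With $e_i=\E(\rv U_i-\hat{\rv U}_i)^2$, we obtain
\begin{align*}
I(\rv X^d;\rv Z|\Omega)&\ge\frac12\sum_i\Bigl(\log\frac{1+\gamma_i}{1+\theta}-\frac{\gamma_ie_i-\theta}{1+\theta}\Bigr)\\
&=\sum_i\ell(\gamma_i)+\beta\,\E\jmath(\hat{\bv U},\bv U).
\end{align*}
The lemma follows from \eqref{eq:kept} and \eqref{eq:score}. \hfill$\blacksquare$

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:ach}
Fix $\eta\in(0,1)$, and apply Lemma~\ref{lem:block} with $d=\lfloor(1-\eta)m/w\rfloor$. For large $m$ we have $r-k\le\nu-\eta m/2$. Hence at most $(1-\eta/3)\nu$ numbers are stored digitally. Each takes $(\frac12+o(1))\log(k+b)$ nats, so they fit in $b$ nats.

Encode successive blocks $B$ with independent seeds. By the law of large numbers, the seeds can be fixed so that the block averages of $H(\rv Z_B)$ and $I(\rv X_B;\rv Z_B)$ converge to $H(\rv Z|\Omega)$ and $I(\rv X^d;\rv Z|\Omega)$. This gives a deterministic $(k,b)$-encoder with $H(\rv Z^n)\le nC$ for all large $n$. For $n$ divisible by $d$,
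\begin{equation*}
I(\rv X^n;\rv Z^n)\ge\sum_BI(\rv X_B;\rv Z_B)-\Bigl(\frac nd\,h(\rv X^d)-h(\rv X^n)\Bigr).
\end{equation*}
The last bracket is $O(n/d)$ by Lemma~\ref{lem:szego}. Therefore $\varepsilon_{k,b}\le(\beta\log d+O(1))/(2d)$. Letting $\eta\downarrow0$ proves \eqref{eq:upper}.

Finally, \eqref{eq:dig} is the case $k=0$ of \eqref{eq:lower}--\eqref{eq:upper}, and \eqref{eq:ana} is the case $\nu=o(k)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mse}}
Now let $\Sigma_{\rv Y}=O\diag(\gamma_i)O^T$, and define $\bv U$ and $\Phi$ as before. Squared error in $\rv Y^n$ is squared error in $\bv U$ with weights $\gamma_i$. By Lemma~\ref{lem:szego},
\begin{multline}\label{eq:mselagr}
\sum_i\Bigl(\theta\log^+\frac{\gamma_i}\theta+\min\{\gamma_i,\theta\}\Bigr)\\
=n\bigl(2\theta C+\set D(C)\bigr)+O(1).
\end{multline}
Hence \eqref{eq:point} at $u=0$ reads
\begin{multline*}
2\theta\,\delta(0)\le\E\bigl|\rv Y^n-\E[\rv Y^n|\rv Z]\bigr|^2-n\set D(C)\\
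+2\theta\bigl(H(\rv Z)-nC\bigr)+O(1).
\end{multline*}
The argument of Appendix~\ref{app:conv}, with $u=0$, bounds $\delta(0)$ from below. This gives \eqref{eq:lower} with $2\theta$ in place of $\beta$.

For the upper bound, use the encoder of Appendix~\ref{app:block}, and estimate the discarded coordinates by zero. The squared error in one block is
\begin{equation*}
\sum_{\text{kept}}\theta\Bigl(\log\frac{\gamma_i}\theta+1\Bigr)+\sum_{\text{discarded}}\gamma_i-2\theta\,\E\jmath(\hat{\bv U},\bv U).
\end{equation*}
For $\theta<\gamma\le\theta+d^{-1/2}$ we have $\gamma=\theta(\log(\gamma/\theta)+1)+O(1/d)$. By \eqref{eq:mselagr} and \eqref{eq:score}, the error is thus at most $d\,\set D(C)+\theta\log d+O(1)$. Choosing $d$ and fixing the seeds as in Appendix~\ref{app:ach} completes the proof. \hfill$\blacksquare$

\end{document}
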